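# How Far Task Similarity Can Replace Central Control in Caching Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Meta-learning attains sublinear regret in inelastic bipartite caching networks, provided the caches receive a control message after every request. We ask what remains when the caches may communicate freely between tasks, but during a task each sees only the requests of its own users. Suppose that a user reaches at most $d\ge2$ caches, and that the optimal configurations of the tasks agree on a known fraction $1-\delta$ of every cache. We prove that the largest fraction of the optimal utility that can be guaranteed on all such networks, over many long tasks, is exactly**

$$\frac{1+2\kappa}{d+2\kappa},\qquad \kappa=\sqrt{\frac{d-1}{\delta}}.$$

**For small $\delta$ the loss is about $\frac12\sqrt{(d-1)\delta}$. The lower bound on the loss holds for every policy and every way of learning an initialization, and a modified gradient ascent matches it. Suppose instead that at each cache, of capacity $C$, the optima lie within a known Euclidean radius $\rho\sqrt C$, with $\rho\le1$. The best fraction is then $1/(1+c\rho\sqrt d)$, where $0.23\le c\le 1/2$ and $c\to1/2$ as $d$ grows. For equal weights, a large enough library and $\delta C\ge1$, we also identify all networks on which sublinear regret needs no control.**

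***Index Terms*—Caching, distributed algorithms, lower bounds, meta-learning, online convex optimization.**

## I. Introduction

An edge cache sees the requests of nearby users, but it does not see what the other caches serving those users hold. With *elastic* demand this is harmless, because every chunk delivered is useful. With *inelastic* demand a user needs only one copy of a file, so a cache wastes space when it stores what a neighbour already supplies.

Narasimha, Kalathil and Shakkottai [1] divide the requests into $M$ tasks of length $T$ and learn an initialization across tasks. Their bound on the task averaged regret has leading term $D^*\|w\|_\infty\sqrt{dT}$, where $D^*$ is the diameter of the set of task optima. In their Section V they show that the elastic algorithm is fully distributed. For inelastic demand they propose a small amount of central control: after each request, the caches are told the weight of the least valuable cache that served it.

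It is natural to hope that meta-learning makes this message unnecessary. The initialization is computed centrally, so it already divides the files among the caches, and similar tasks require only small corrections. Can each cache make those corrections alone? We show that it cannot, and we compute the loss.

### A. Main Results

We call a policy *control-free* if, within a task, each cache sees only the requests of its own users. Suppose that the task optima agree on a fraction $1-\delta$ of every cache, and define

$$\alpha(d,\delta)=\frac{1+2\kappa}{d+2\kappa},\qquad \kappa=\sqrt{\frac{d-1}{\delta}}. \tag{1}$$

Theorem 1 constructs networks, with large caches, on which a static configuration serves every request of a task. No control-free policy serves more than a fraction $\alpha(d,\delta)+\varepsilon$ in expectation, whatever $T$ and $M$ are. Theorem 2 gives a deterministic control-free algorithm that attains the fraction $\alpha(d,\delta)$, up to terms that vanish for many long tasks. It does so on every network, for all weights and adversarial requests. The table shows the resulting loss $1-\alpha(d,\delta)$.

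| | $\delta=1$ | $\delta=0.25$ | $\delta=0.01$ |
|---|---|---|---|
| $d=2$ | 25.0% | 16.7% | 4.5% |
| $d=5$ | 44.4% | 30.8% | 8.9% |
| $d=10$ | 56.3% | 40.9% | 12.9% |

Theorem 3 treats the Euclidean similarity of [1], imposed at each cache. There we determine the loss up to a constant factor that tends to one as $d$ grows. The product of task distance and $\sqrt d$ multiplies $\sqrt T$ in [1]. Without control, its normalized form governs a loss that is linear in $T$.

Theorem 4 shows that linear regret is not confined to specially built networks. With equal weights, $\delta C\ge1$ and enough files, it occurs on every network that is not a disjoint union of complete bipartite graphs.

### B. Related Work

Paschos et al. [2] introduced online gradient ascent for bipartite caching. The distributed variant in [3] sends dual variables to the neighbouring caches after each request. The lower bounds of Bhattacharjee et al. [4] for caching, and of Khodak et al. [5] for meta-learning, concern centralized learners and are of order $\sqrt T$. Kanade et al. [6] trade regret against communication in prediction with experts, where sites that never communicate still have sublinear regret.

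Optimization from local information goes back to Papadimitriou and Yannakakis [7]; see also [8]. The closest antecedent of our construction is due to Dobzinski, Nisan and Oren [9]. They show that non-interactive matching with short messages loses a factor of about $\sqrt n$, by hiding one useful item among many redundant ones. We borrow that idea.

Our algorithms replace the true gradient with a designed one, as in utility design for covering games [10], [11], and the analysis is a smoothness argument in the sense of [12]. For covering games with $n$ agents that cannot see one another, the known price of anarchy is $1/n$; see [13] and its references.

None of these works considers how similarity between tasks compensates for missing communication. To our knowledge, neither direction of (1) was known.

## II. Problem Formulation

**Network:** We use the model of [1]. There are $J$ caches of integer capacity $C$ and a library of $N$ files. User $i$ reaches a set $\mathcal J_i$ of at most $d$ caches, where $d\ge2$. The edges have weights $0\le w^{i,j}\le\|w\|_\infty$.

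**Caching:** Cache $j$ stores a fraction $y^{n,j}$ of file $n$. Its configuration lies in $\mathcal Y^j=\{y\in[0,1]^N:\|y\|_1\le C\}$. The product $\mathcal Y$ of these sets has diameter at most $D=\sqrt{2JC}$.

**Utility:** In slot $t$ of task $m$, one user $i$ requests one file $n$. She collects chunks from her caches in decreasing order of weight until the file is complete. The caches with weight above $\theta$ are asked first, so her utility is

$$f_{t,m}(y)=\int_0^{\|w\|_\infty}\min\Big\{1,\sum_{j\in\mathcal J_i:\,w^{i,j}>\theta}y^{n,j}\Big\}\,d\theta. \tag{2}$$

This formula makes sense for every $y\ge0$. It is nondecreasing, at most $\|w\|_\infty$, and $\|w\|_\infty$-Lipschitz in each of the at most $d$ coordinates on which it depends.

**Cache placement:** The configuration $y_{t,m}$ is chosen before the request arrives. For each task we fix a best static configuration in hindsight $y_m^*$, which is revealed when the task ends.

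*Definition 1:* A policy is *control-free* if, during a task, the configuration of cache $j$ depends only on:

- the network, the slot index and a shared random seed;
- the complete history of all earlier tasks;
- the times, users and files of the current task's earlier requests from users $i$ with $j\in\mathcal J_i$.

The distributed update (11) of [1] is control-free, with any rule for learning the initialization.

**Task similarity:** We use two notions, both imposed at every cache. Minima of vectors are taken coordinatewise.

*Definition 2:* Let $0<\delta,\rho\le1$. The tasks have a *$\delta$-core* if $\|\min_m y_m^{*,j}\|_1\ge(1-\delta)C$ for every $j$. They have *radius $\rho$* if some $\Phi^*\in\mathcal Y$ satisfies $\|y_m^{*,j}-\Phi^{*,j}\|_2\le\rho\sqrt C$ for all $j$ and $m$.

A $\delta$-core implies radius $\sqrt\delta$, and it implies $D^*\le\sqrt\delta\,D$ in the notation of [1]. Our algorithms know $\delta$ or $\rho$, but they do not know the core or the centre $\Phi^*$.

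*Definition 3:* The *task averaged $\alpha$-regret* is

$$\bar R_\alpha=\frac1M\sum_{m=1}^M\sum_{t=1}^T\big[\alpha f_{t,m}(y_m^*)-f_{t,m}(y_{t,m})\big].$$

For a given $d$ and similarity condition, $\alpha$ is *achievable* if, for every network, capacity and library, some control-free policy has worst-case $\mathbb E\bar R_\alpha\le o(T)$ as $T,M\to\infty$.

The case $\alpha=1$ is the task averaged regret of [1]. With control messages, $\alpha=1$ is attained [1], [2].

## III. A Lower Bound for Control-Free Policies

In our construction a cache receives requests for many new files. A few of them are essential, because no other cache has room to serve them. The rest are covered by neighbours. The cache cannot tell the two kinds apart, and any space it spends on hedging is taken from its core.

**Theorem 1:** Let $d\ge2$, $0<\delta\le1$ and $\varepsilon>0$. For every sufficiently large $C$ there are a unit-weight network with user degrees at most $d$, a library, and a distribution of tasks with the following properties. For all $T$ and $M$, if the tasks are drawn independently, then:

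1) every task has an optimal configuration that serves all its requests in full, and these configurations have a $\delta$-core;
2) every control-free policy has expected utility at most $\alpha(d,\delta)+\varepsilon$ in every slot.

In particular, $\mathbb E\bar R_1\ge(1-\alpha(d,\delta)-\varepsilon)T$.

*Proof:* Put $k=\lfloor\delta C\rfloor\ge1$, $b=\lceil\kappa k\rceil$ and $\lambda=k/(k+b)$. Let $q>bd$ be an integer.

**The template.** There are three kinds of caches:

- *main* caches, indexed by $\mathbb Z_q\times\{1,\dots,d-1\}$;
- $qb$ *helpers*;
- *decoys*, in $k$ disjoint groups $Z_1,\dots,Z_k$ of size $d-1$.

A *demand* has a set of caches and a mass. There are three kinds of demands.

- *Core:* for each main cache $v$ and each file $n\le C-k$, a demand for file $n$ with set $\{v\}$ and mass $\lambda$.
- *Essential:* for each main cache $v$ and each $r\le k$, a demand with set $\{v\}\cup Z_r$ and mass 1.
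- *Covered:* for each $(p,r)\in\mathbb Z_q\times\{1,\dots,b\}$, a demand of mass 1. Its set consists of the main caches $(p+r\ell,\ell)$ for $1\le\ell\le d-1$, and one helper used by no other demand.

Call the essential and covered demands *open*. The total mass is $q(d-1)W$, where

$$W=\lambda(C-k)+k+\frac{b}{d-1}.$$

Each main cache $v$ lies in $k$ essential demands and in $b$ covered demands, one for each slope $r$. Any two of these $k+b$ sets meet only in $v$. Indeed, two covered demands through $v$ with slopes $r\ne r'$ could share a second main cache only if $(r-r')(\ell-\ell')\equiv0\pmod q$ for some $\ell\ne\ell'$. This is impossible because $q>bd$.

**The network and the tasks.** The network has the caches of the template. It has one user for every single cache and one for every set of $d$ caches. The library has the $C-k$ core files and as many further files as there are open demands.

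At the start of a task, draw a uniform permutation $\pi$ of the caches. Independently, draw a uniform bijection $\nu$ from the open demands to the further files. In each slot, independently draw a demand $e$ with probability proportional to its mass. The user whose neighbourhood is the image under $\pi$ of the set of $e$ then makes a request. She asks for $\nu(e)$ if $e$ is open, and for its core file otherwise.

Let every cache store the core files. For each main cache $v$, let $\pi(v)$ also store the files of the $k$ essential demands at $v$. Let the image of each helper store the file of its covered demand. This configuration is feasible and serves every request in full, which proves 1).

**Symmetry.** Fix a slot $t$, the earlier tasks and the policy's seed. Let $y$ be the configuration in that slot. We claim that for a main cache $v$ and any two open demands $e,e'$ containing it,

$$\mathbb E\,y^{\nu(e),\pi(v)}=\mathbb E\,y^{\nu(e'),\pi(v)}. \tag{3}$$

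Let $\sigma$ be an involution of the caches that exchanges $e\setminus\{v\}$ with $e'\setminus\{v\}$ and fixes every other cache. Let $\tau$ exchange the demands $e$ and $e'$. If $e_1,\dots,e_{t-1}$ are the demands drawn so far, the map

$$(\pi,\nu,e_1,\dots,e_{t-1})\mapsto(\pi\sigma,\nu\tau,\tau e_1,\dots,\tau e_{t-1})$$

preserves probability, because $e$ and $e'$ have equal mass. It leaves the cache $\pi(v)$ unchanged.

The other demands through $v$ meet $e$ and $e'$ only in $v$, so $\sigma$ fixes their sets. Hence every slot whose demand contains $v$ produces the same user and the same file as before. Every other slot remains invisible to $\pi(v)$. That cache therefore chooses the same configuration, while the files attached to $e$ and $e'$ are exchanged. This proves (3).

**The utility.** Given $\pi$ and $\nu$, the demand in slot $t$ is independent of $y$. We bound the sum over all demands of mass times utility.

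Covered demands contribute at most $qb$. Distinct open demands have distinct files, so the decoys contribute at most their total capacity $k(d-1)C$ to the essential demands. What remains is at most the sum over main caches $v$ of

$$\lambda\sum_{n\le C-k}y^{n,\pi(v)}+\sum_{e\ni v\ \text{essential}}y^{\nu(e),\pi(v)}.$$

By (3), the expectation of the second sum is $\lambda$ times the expected space that $\pi(v)$ gives to all $k+b$ of its open demands. The displayed expression thus has expectation at most $\lambda C$. Dividing by the total mass and using $W\ge k$ gives

$$\mathbb E f_{t,m}(y)\le\frac{\lambda C+b/(d-1)}{\lambda C+b/(d-1)+(1-\lambda)k}+\frac Cq. \tag{4}$$

As $C\to\infty$, we have $k/C\to\delta$ and $b/k\to\kappa$. Multiply the numerator and the denominator by $(1+\kappa)(d-1)/(\kappa k)$ and use $\delta\kappa^2=d-1$. The terms $\lambda C$, $b/(d-1)$ and $(1-\lambda)k$ then tend to $\kappa$, $1+\kappa$ and $d-1$, respectively. So the first fraction in (4) tends to $\alpha(d,\delta)$. Taking $C$ large, and then $q\ge2C/\varepsilon$, proves 2). ∎

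*Remarks:* The bound still holds if every cache is told the request distribution of its own users in advance, since the symmetry preserves that distribution.

For $d=2$ it also holds if the caches observe the routing. Let $\pi$ map main caches to main caches, and let users break ties in favour of a main cache. A main cache is then always asked first, so the routing tells it nothing. The proof used only the capacity of the other caches.

Similarity has to be imposed cache by cache. Take the instance with $\delta=1$ and add many idle caches. Then $D^*/D$ becomes arbitrarily small and the loss is unchanged. No positive bound on the network-wide ratio $D^*/D$ can therefore guarantee more than $\alpha(d,1)$.

## IV. A Matching Distributed Algorithm

We use two lemmas. The first reduces the utility of a request to conditions that can be checked at each cache separately.

**Lemma 1:** Fix a request $(i,n)$ with utility $f$. Let $u\in\mathcal Y$, $y\ge0$, $\alpha>0$ and $h\ge0$, and write $u_j=u^{n,j}$ and $y_j=y^{n,j}$. Suppose the numbers $\Delta_j$, $j\in\mathcal J_i$, satisfy $\Delta_j\ge\alpha u_j-y_j$, and that one of the following holds:

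(a) $\Delta_j\ge-h(1-u_j)$ for all $j$, and $h\le\alpha\le1-(d-1)h$;

(b) $\Delta_j\ge-h$ for all $j$, and $\alpha\le1-dh$.

Then $\alpha f(u)-f(y)\le\sum_{j\in\mathcal J_i}w^{i,j}\Delta_j$.

*Proof:* Let $S\subseteq\mathcal J_i$ and $U=\min\{1,\sum_{S}u_j\}$. We show that

$$\alpha U-\min\Big\{1,\sum_Sy_j\Big\}\le\sum_S\Delta_j. \tag{5}$$

If $\sum_Sy_j\le1$, this follows by summing $\Delta_j\ge\alpha u_j-y_j$. Otherwise we need $\alpha U-\sum_S\Delta_j\le1$. Under (a), the left side is at most $\alpha U+h(d-U)\le\alpha+(d-1)h\le1$. Under (b), it is at most $\alpha+dh\le1$.

Apply (5) to $S=\{j\in\mathcal J_i:w^{i,j}>\theta\}$ and integrate over $\theta$, using (2). ∎

**Lemma 2** (Zinkevich [14]): Let $\mathcal X$ be closed and convex, let $x_1\in\mathcal X$, and let $x_{t+1}=\Pi_{\mathcal X}(x_t+\eta g_t)$ for arbitrary vectors $g_t$. Then for every $u\in\mathcal X$,

$$\sum_{t=1}^T\langle g_t,u-x_t\rangle\le\frac{\|u-x_1\|_2^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|_2^2.$$

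For the algorithm, set

$$h=\frac1{d+2\kappa},\qquad\alpha=(1+2\kappa)h=\alpha(d,\delta),\qquad a=(1+\kappa)^2h.$$

Direct calculation gives

$$h\le\alpha\le a,\qquad\alpha+(d-1)h=1,\qquad2\sqrt{ah}=\alpha+h,\qquad(1-\delta)\alpha+\delta a=1. \tag{6}$$

Each cache learns a *virtual* configuration $x$ that contains the core seen so far. It stores only a fraction $\alpha$ of that core, and uses the space saved to amplify the new content by the factor $a$. Below, $e(n)$ is the $n$th unit vector.

---

**Algorithm 1** Control-Free Meta Caching, at cache $j$

1. Set $\eta=\sqrt{\delta JC/(dT)}\,/\|w\|_\infty$. Hold any configuration during task 1.
2. At the start of task $m\ge2$, set $\Phi=\min_{m'<m}y_{m'}^{*,j}$, $\ \mathcal X^j=\{x\in\mathcal Y^j:x\ge\Phi\}$ and $x=\Phi$.
3. In each slot, store $y^n=\min\{\alpha,\ \alpha\Phi^n+a(x^n-\Phi^n)\}$ of every file $n$.
4. When a neighbouring user $i$ requests file $n$, set $G=\min\{\alpha,\ h(1-\Phi^n)/(x^n-\Phi^n)\}$, with $G=\alpha$ if $x^n=\Phi^n$.
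5. After such a request, update $x\leftarrow\Pi_{\mathcal X^j}\big(x+\eta\,w^{i,j}G\,e(n)\big)$.

---

**Theorem 2:** On every network with user degrees at most $d$, and for every sequence of tasks with a $\delta$-core, Algorithm 1 respects the cache capacities and satisfies

$$\bar R_{\alpha(d,\delta)}\le\|w\|_\infty\Big(\sqrt{\delta JC\,dT}+\frac{(1+\delta JC)\,T}{M}\Big).$$

*Proof:* Write $\Phi_m=\min_{m'<m}y^*_{m'}$ and $\mathcal X_m=\{x\in\mathcal Y:x\ge\Phi_m\}$.

**Capacity.** By assumption, $\|\Phi_m^j\|_1\ge(1-\delta)C$. Since $a\ge\alpha$, (6) gives

$$\|y^j\|_1\le\alpha\|\Phi_m^j\|_1+a\big(C-\|\Phi_m^j\|_1\big)\le\big((1-\delta)\alpha+\delta a\big)C=C.$$

**One request.** Let $u\in\mathcal X_m$. Consider the requested file at one neighbouring cache, and drop the indices. We verify Lemma 1(a) for $\Delta=G(u-x)$.

If $\Phi=1$, then $u=x=1$, $y=\alpha$ and $\Delta=0$, so both conditions hold. Otherwise write $x=\Phi+(1-\Phi)\xi$ and $u=\Phi+(1-\Phi)\zeta$, with $\xi,\zeta\in[0,1]$. Then $G=\min\{\alpha,h/\xi\}$. After division by $1-\Phi$, the two conditions read

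$$G(\zeta-\xi)\ge\alpha\zeta-\min\{\alpha,a\xi\},\qquad G(\zeta-\xi)\ge-h(1-\zeta).$$

Both are affine in $\zeta$, so it suffices to check the endpoints. At $\zeta=0$ they hold because $G\xi\le\alpha\xi\le\min\{\alpha,a\xi\}$ and $G\xi\le h$. At $\zeta=1$ the second is immediate, and so is the first if $a\xi\ge\alpha$.

It remains to show that $G(1-\xi)+a\xi\ge\alpha$. If $G=\alpha$, this follows from $a\ge\alpha$. If $G=h/\xi$, then by (6),

$$\frac h\xi+a\xi-h\ge2\sqrt{ah}-h=\alpha.$$

**One task.** Let $g_t$ have the entries $w^{i,j}G$ used in slot $t$, and zeros elsewhere. Lemma 1 gives

$$\alpha f_{t,m}(u)-f_{t,m}(y_{t,m})\le\langle g_t,u-x_t\rangle.$$

The updates of the caches together form one projected step on the product set $\mathcal X_m$. Also $\|g_t\|_2^2\le d\|w\|_\infty^2$ and $\|u-\Phi_m\|_2^2\le\|u-\Phi_m\|_1\le\delta JC$. Lemma 2 now yields, for every $u\in\mathcal X_m$,

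$$\sum_{t=1}^T\big[\alpha f_{t,m}(u)-f_{t,m}(y_{t,m})\big]\le\|w\|_\infty\sqrt{\delta JC\,dT}. \tag{7}$$

**Learning the core.** The optimum $y_m^*$ need not lie in $\mathcal X_m$. Let $E_m=\Phi_m-\Phi_{m+1}\ge0$. Then $y_m^*+E_m$ is the coordinatewise maximum of $y_m^*$ and $\Phi_m$, and it exceeds the capacity of cache $j$ by at most $\|E_m^j\|_1$.

Remove the excess without going below $\Phi_m$, and call the result $u_m\in\mathcal X_m$. Every request then satisfies

$$f_{t,m}(y_m^*)\le f_{t,m}(u_m)+\|w\|_\infty\|E_m\|_1.$$

The norms telescope:

$$\sum_{m=2}^M\|E_m\|_1=\|\Phi_2\|_1-\|\Phi_{M+1}\|_1\le\delta JC.$$

Apply (7) to each $u_m$, add at most $\|w\|_\infty T$ for the first task, and divide by $M$. ∎

Theorems 1 and 2 together determine the optimal ratio.

**Corollary 1:** For $d\ge2$ and tasks with a $\delta$-core, the largest achievable ratio is exactly $\alpha(d,\delta)$.

*Remark:* The first term in Theorem 2 is at most $\sqrt\delta D\|w\|_\infty\sqrt{dT}$, which has the form of the leading term in [1]. Removing control therefore lowers the benchmark but preserves the speed of adaptation within a task.

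## V. Euclidean Task Similarity

Under the radius condition the optima need not share any content, and they may differ slightly on a great many files. Nearly the same law holds.

**Theorem 3:** Let $\beta=1/(1+\rho\sqrt d/2)$. On every network with user degrees at most $d$, there is a deterministic control-free policy such that every sequence of tasks with radius $\rho$ has

$$\bar R_\beta\le\|w\|_\infty\Big(d\sqrt{JCT}+T\sqrt{dJC/M}\Big).$$

Consequently, the supremum $\alpha^*$ of the achievable ratios for radius $\rho$ satisfies

$$\frac{\rho\sqrt{d-1}}{2+\rho/\sqrt{d-1}}\ \le\ \frac{1-\alpha^*}{\alpha^*}\ \le\ \frac{\rho\sqrt d}{2}. \tag{8}$$

*Proof:* Put $h=(1-\beta)/d$ and $\gamma=(1-\beta)/\rho^2$. Then $4\gamma h=\beta^2$.

**The policy.** Task $m$ begins with an initialization $\Phi_m\in\mathcal Y$, where $\Phi_1=0$. Cache $j$ keeps a vector $x$ in $\{x\ge0:\|x\|_1\le C\}$, starting from $\beta\Phi_m^j$, and stores $\min\{x^n,1\}$ of file $n$. By (2), this truncation does not change the utility.

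On a request $(i,n)$ from one of its users, the cache takes a projected step in the direction $w^{i,j}G\,e(n)$, where

$$G=\frac{h}{h+\max\{0,\ x^n-\beta\Phi_m^{n,j}\}}.$$

The step size is $\eta=\sqrt{JC/T}/\|w\|_\infty$.

After the task, $\Phi_{m+1}^j$ is the projection of $\Phi_m^j$ onto the ball of radius $\rho\sqrt C$ about $y_m^{*,j}$. This is the passive-aggressive update of [15]. The new point lies on the segment from $\Phi_m^j$ to $y_m^{*,j}$, so it is feasible.

**One task.** Let $u\in\mathcal Y$, put $v=u-\Phi_m$, and suppose $\|v^j\|_2\le\rho\sqrt C$ for all $j$. We run Lemma 2 against the inflated comparator

$$\tilde u=\beta u+\gamma v^2,$$

where the square is taken coordinatewise. It lies in the domain of the updates, since $\|\tilde u^j\|_1\le(\beta+\gamma\rho^2)C=C$.

We check Lemma 1(b), with $\beta$ in place of $\alpha$ and $x$ in place of $y$. In one coordinate, put $z=x-\beta\Phi_m$ and

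$$\Delta=G(\tilde u-x)=G(\beta v+\gamma v^2-z).$$

We need $\Delta\ge\beta v-z$ and $\Delta\ge-h$. Note that $\beta v+\gamma v^2\ge-\beta^2/(4\gamma)=-h$.

If $z\le0$, then $G=1$ and both inequalities follow. If $z>0$, then $\Delta\ge-G(h+z)=-h$, and

$$(h+z)(\Delta-\beta v+z)=h\gamma v^2-\beta vz+z^2=(\beta v/2-z)^2\ge0.$$

Every coordinate of $v$ has absolute value at most 1, so

$$\|\tilde u-\beta\Phi_m\|_2\le(\beta+\gamma)\rho\sqrt{JC}=\beta\big(\rho+\sqrt d/2\big)\sqrt{JC}\le\sqrt{dJC}.$$

Since $G\le1$, Lemmas 1 and 2 give

$$\sum_{t=1}^T\big[\beta f_{t,m}(u)-f_{t,m}(y_{t,m})\big]\le\|w\|_\infty\,d\sqrt{JCT}. \tag{9}$$

**Learning the centre.** Let $E_m=\Phi_{m+1}-\Phi_m$. Each ball used in the update contains $\Phi^{*,j}$, so

$$\|\Phi_{m+1}-\Phi^*\|_2^2\le\|\Phi_m-\Phi^*\|_2^2-\|E_m\|_2^2.$$

Hence $\sum_m\|E_m\|_2^2\le JC$, and $\sum_m\|E_m\|_2\le\sqrt{JCM}$.

At each cache, the point $u_m=y_m^*-E_m$ lies on the segment from $\Phi_m$ to $y_m^*$. It is within $\rho\sqrt C$ of $\Phi_m$ there, because $u_m-\Phi_m=y_m^*-\Phi_{m+1}$. So (9) applies to $u_m$. Each request also satisfies

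$$f_{t,m}(y_m^*)\le f_{t,m}(u_m)+\|w\|_\infty\sqrt d\,\|E_m\|_2.$$

Summing over the tasks proves the regret bound, and hence the right side of (8).

For the left side, apply Theorem 1 with $\delta=\rho^2$. Its tasks have radius $\rho$, so $\alpha^*\le\alpha(d,\rho^2)$. Finally, $(1-\alpha)/\alpha=(d-1)/(1+2\kappa)$ for $\alpha=\alpha(d,\rho^2)$, where $\kappa=\sqrt{d-1}/\rho$. ∎

*Remark:* Write $\alpha^*=1/(1+c\rho\sqrt d)$. Then (8) gives $1/(3\sqrt2)\le c\le1/2$, and $c\to1/2$ as $d\to\infty$, uniformly in $\rho$.

## VI. Networks That Need No Control

In the network of Theorem 1, every cache has many neighbours. We now show that linear regret, with a smaller coefficient, occurs whenever two users have overlapping but different neighbourhoods.

**Theorem 4:** Fix a unit-weight network with user degrees at most $d$. Assume $N\ge(2d-1)C$ and $k=\lfloor\delta C\rfloor\ge1$.

1) If the network is a disjoint union of complete bipartite graphs, some control-free policy has $\bar R_1\le D\sqrt{dT}$.
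2) Otherwise, for every control-free policy and all $T$ and $M$, some task sequence with a $\delta$-core has $\mathbb E\bar R_1\ge kT/(4dC)$.

*Proof:* In the first case, every cache sees all requests in its component. It can therefore simulate centralized gradient ascent on that component, restarted for each task. The utilities are concave, with supergradients of norm at most $\sqrt d$ [2], so Lemma 2 gives the bound.

In the second case there are users $i$ and $i'$ for which $A=\mathcal J_i\setminus\mathcal J_{i'}$ and $H=\mathcal J_i\cap\mathcal J_{i'}$ are both nonempty. Let $u^+$ give disjoint sets of $C$ files to the caches in $\mathcal J_i\cup\mathcal J_{i'}$, and any $C$ files to each other cache. Obtain $u^-$ by exchanging $k$ files between one cache of $A$ and one cache of $H$. These two configurations have a $\delta$-core.

Each task draws a uniform sign $s$. Its requests are independent and uniform over the pairs consisting of a user in $\{i,i'\}$ and a file that this user can obtain under $u^s$. There are at most $2dC$ such pairs, and $u^s$ serves all of them. Neither the number of pairs nor the files of user $i$ depend on $s$. So the configuration of $A$ in any slot is independent of $s$.

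Let $F_s$ be the set of files that $A$ holds under $u^s$. User $i$ requests these files and user $i'$ does not. In a given slot, let $y_A^n$ be the total amount of file $n$ stored in $A$, and let $Q$ be the total space that $H$ gives to $F_s$.

Summed over her files, user $i'$ misses at least $Q$, because those files exactly fill her caches. User $i$ misses at least $\sum_{n\in F_s}(1-y_A^n)_+-Q$. Adding the two and averaging over $s$, the expected total is at least

$$\frac12\,\mathbb E\sum_{n\in F_+\cup F_-}(1-y_A^n)_+\ \ge\ \frac12\big(|F_+\cup F_-|-|A|C\big)=\frac k2.$$

Each pair has probability at least $1/(2dC)$. The expected loss per slot is thus at least $k/(4dC)$, and some fixed task sequence attains the average. ∎

## VII. Conclusion

The fully distributed guarantee of [1] for elastic demand does not extend to general inelastic networks, however the initialization is learned. For tasks with a $\delta$-core, the exact worst-case ratio without control is $\alpha(d,\delta)$. Its distance from one shrinks only as $\sqrt\delta$.

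Three questions remain open. We have not determined the exact constant in (8) for fixed $d$. Theorem 1 uses large caches with many neighbours, so a particular network may permit a better ratio. For $d>2$, we also do not know how much the caches gain by observing the traffic routed to them.
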